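# Recursive Quadratic Programming with Optimal Dimension-Free Evaluation Bounds for Regular Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a recursive quadratic programming algorithm for equality constrained problems that uses only function values and first derivatives and needs no problem constants. Suppose that its iterates stay in a compact set on which the constraint gradients are independent. Then it converges globally for arbitrary Hessian approximations, and superlinearly under the usual local conditions. If the third derivatives are locally Lipschitz, it reaches a Kuhn-Tucker residual $\epsilon$ in $O(\epsilon^{-5/3})$ evaluations. For a feasible start and uniformly regular constraints, we obtain bounds that do not depend on the numbers of variables and constraints. With Lipschitz second or third derivatives, these bounds are optimal among deterministic first-derivative methods, up to an absolute constant, for small $\epsilon$ and an objective gap that is not too small. The order $\epsilon^{-5/3}$ is necessary even when the objective and the constraints are quadratic.

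**Key Words.** Recursive quadratic programming, equality constraints, evaluation complexity, acceleration, lower bounds.

## 1. Introduction

A recursive quadratic programming (RQP) method needs a safeguard that forces convergence from remote points without rejecting the full step near a solution. Powell and Yuan (Ref. 1) used a differentiable exact penalty function for this purpose. Lucidi (Ref. 2) used the exact augmented Lagrangian of Ref. 3 and avoided second derivatives by finite differences. His main theorem states that all accumulation points are Kuhn-Tucker (K-T) pairs. It assumes bounded iterates and steps, independent constraint gradients everywhere, and Hessian approximations that are bounded and uniformly positive definite on the tangent spaces. It does not estimate the work needed to reach a given accuracy $\epsilon$.

Later analyses of RQP and exact penalty methods give $O(\epsilon^{-2})$ bounds under rank or regularity conditions (Refs. 4-6). Second derivatives reduce this to $O(\epsilon^{-3/2})$ (Ref. 7), but replacing them by finite differences introduces a factor that grows with the dimension. We are concerned with bounds that have no such factor.

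Without constraints, first-derivative methods attain $O(\epsilon^{-7/4})$ when the Hessian is Lipschitz (Ref. 8), and $O(\epsilon^{-5/3}\log(1/\epsilon))$ when the third derivative is Lipschitz (Refs. 9 and 10). Zhou (Ref. 11) proved that both exponents are optimal. The exponent $7/4$ has been carried over to manifolds with an available retraction, up to logarithms (Ref. 12), and Ref. 13 transfers accelerated methods to inequality constrained problems. For nonlinear equality constraints, we know of no earlier dimension-free first-derivative bound with an exponent below $7/4$.

Here we keep the quadratic programming step of Ref. 2 and replace its line search by an accelerated safeguard. The resulting global convergence theorem needs no assumption on the Hessian approximations or the steps, and it comes with a rate. For a feasible start, under the uniform bounds of Section 2, the number of evaluations is at most an absolute constant times

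$$\Delta\big(\kappa^{1/2}\Lambda^{1/4}\epsilon^{-7/4}+\kappa\,\epsilon^{-5/3}\big).$$

Here $\Delta$ bounds the objective gap, $\kappa$ bounds the curvature of the Lagrangian and of the normalized constraints, and $\Lambda$ is a Lipschitz constant for their second derivatives. The first term disappears under a corresponding Lipschitz bound on the third derivatives. We prove matching lower bounds for deterministic methods when $\Delta\kappa$ exceeds an absolute constant and $\kappa^3\epsilon$ is small. The second term is caused by the constraints: it remains when $\Lambda=0$.

Several ingredients are borrowed. Running a convex method until it exposes nonconvexity, and then searching along the offending line, is the idea of Ref. 9. Our momentum rule is a variant of FISTA-G (Ref. 14), which descends from Ref. 15. Second-order corrections (Ref. 16) and the acceptance of Newton steps by a residual test (Ref. 17) are classical. The lower bound adapts the scalar chain and resisting oracle of Ref. 18, and the idea of Ref. 11 of slowing a chain by quadratic blocks.

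Section 2 fixes the notation and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 contains the lower bounds.

## 2. Problem Formulation and Preliminaries

We study

$$\text{(P)}\qquad \text{minimize } f(x),\qquad \text{s.t. } h(x)=0,$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$. The Lagrangian is $L(x,\lambda):=f(x)+\lambda'h(x)$. An *evaluation* returns $f$, $h$, $\nabla f$ and the $n\times m$ matrix $\nabla h$ at one point. Norms are Euclidean norms or the induced operator norms.

A point $z$ is *regular* if $\nabla h(z)$ has rank $m$. At such a point, set

$$A_z:=\nabla h(z)[\nabla h(z)'\nabla h(z)]^{-1},\qquad \lambda(z):=-A_z'\nabla f(z),\qquad \Pi_z:=A_z\nabla h(z)',$$

$$h_z(x):=A_zh(x),\qquad L_z(x):=L(x,\lambda(z))=f(x)-\nabla f(z)'h_z(x). \tag{1}$$

The matrix $\Pi_z$ is the orthogonal projector onto the range of $\nabla h(z)$, which we call the normal space. Its kernel $E_z$ is the tangent space. We have

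$$\Pi_zh_z=h_z,\qquad Dh_z(z)=\Pi_z,\qquad \nabla L_z(z)=(I-\Pi_z)\nabla f(z). \tag{2}$$

The vector $d(z):=h_z(z)$ is the shortest solution of $\nabla h(z)'d=h(z)$. We measure accuracy by

$$R(z):=\|\nabla L_z(z)\|+\|d(z)\|,$$

and put $R(z):=\infty$ if $z$ is not regular. On bounded sets, $\|h(z)\|=O(R(z))$.

Let $G,\kappa\ge1$ and $0\le\Lambda\le\kappa^2$. The following conditions at a regular point $z$ refer to the ball $\|x-z\|\le1/\kappa$.

- **(S1)** $\|\nabla f\|\le G$, $\|D^2L_z\|\le\kappa$ and $\|D^2h_z\|\le\kappa$.
- **(S2)** (S1) holds, and $D^2L_z$ and $D^2h_z$ are $\Lambda$-Lipschitz.
- **(S3)** (S2) holds with $\Lambda=\kappa^2$, and $D^3L_z$ exists and is $\kappa^3$-Lipschitz.

These conditions are unaffected by multiplying $h$ by an invertible matrix. If the derivatives concerned are bounded and the least singular value of $\nabla h(z)$ is at least $\sigma\in(0,1]$, one can take $\kappa$ and $\Lambda$ of order $1/\sigma$.

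**Definition 2.1.** Let $\Delta\ge1$ and $i\in\{1,2,3\}$. The class $\mathcal P_i$ consists of the problems, of any dimensions, that have a feasible regular starting point $x_1$ and satisfy:

(i) $f(x_1)-\inf_{\mathbb R^n}f\le\Delta$;

(ii) (S$i$) holds with $G=1$ at every regular $z$ with $f(z)\le f(x_1)$ and $\|d(z)\|\le1/\kappa$.

The corresponding evaluation counts will be

$$N_1(\epsilon):=\Delta\kappa\epsilon^{-2},\qquad N_3(\epsilon):=\Delta\kappa\epsilon^{-5/3},$$
$$N_2(\epsilon):=\Delta\kappa^{1/2}\Lambda^{1/4}\epsilon^{-7/4}+N_3(\epsilon).$$

Finally, for a symmetric matrix $B$, we denote by $QP(x,B)$ the subproblem

$$\min_{\Delta x}\ \nabla f(x)'\Delta x+\tfrac12\Delta x'B\Delta x,\qquad\text{s.t. } h(x)+\nabla h(x)'\Delta x=0 .$$

## 3. Algorithm

The safeguard works in *cycles*. A cycle has a regular *center* $z$, a tolerance $\epsilon\le1$, a radius $r\le1$ and a curvature estimate $M$. Put $\mu:=\epsilon/r$ and $\tau:=\epsilon r=\mu r^2$. For $s\in E_z$, define

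$$p(s):=z+s-h_z(z+s),\qquad \varphi(s):=L_z(p(s))-L_z(p(0)),\qquad \psi(s):=\varphi(s)+\mu\|s\|^2 .$$

Gradients of $\varphi$ and $\psi$ are taken in $E_z$. Since

$$\nabla\varphi(s)=(I-\Pi_z)\,[I-\nabla h(z+s)A_z']\,\nabla L_z(p(s)),$$

two evaluations give both $\varphi(s)$ and $\nabla\varphi(s)$. The single matrix $A_z$ serves for the whole cycle.

A pair $(y,s)$ is called *nonconvex* if $\psi(s)<\psi(y)+\nabla\psi(y)'(s-y)$. Let $K:=\lceil17(M/\mu)^{1/2}\rceil$ and

$$t_{K-1}:=3,\qquad t_{j-1}:=(t_j^2+t_j+1)^{1/2}\quad(j=K-1,\dots,0),$$
$$\beta_0:=\beta_K:=0,\qquad \beta_j:=t_j/(t_{j-1}+1)\quad(0<j<K).$$

**Procedure 3.1** (one cycle).

*Data.* $z,\epsilon,r,M$.

*Step 0.* Set $s_{-1}=s_0=0$ and $j=0$.

*Step 1.* Set $y_j=s_j+\beta_j(s_j-s_{j-1})$. If $(y_j,s_j)$ is nonconvex, go to Step 5 with this pair.

*Step 2.* Let $e$ minimize $\nabla\psi(y_j)'e+(M/2)\|e\|^2$ over $e\in E_z$, $\|e\|\le4r$. Set $s_{j+1}=y_j+e$. Stop and report *failure* unless

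$$\psi(s_{j+1})\le\psi(y_j)+\nabla\psi(y_j)'e+(M/2)\|e\|^2. \tag{3}$$

*Step 3.* If $\varphi(s_{j+1})\le-\tau$, return $s_{j+1}$. Otherwise, if $j<K$, increase $j$ by one and go to Step 1.

*Step 4.* If some pair $(y_j,s_{K+1})$ is nonconvex, go to Step 5 with this pair. Otherwise return $s_K$.

*Step 5.* Call the pair $(y,s)$ and set $v=r(y-s)/\|y-s\|$. Among $s-12v$, $s+12v$ and $s+24v$, return a point with the least value of $\varphi$.

A point $x$ is *admissible* if it is regular and

$$(1+\|\nabla f(x)\|)\,\|d(x)\|\le\tau/4. \tag{4}$$

**Algorithm 3.1.**

*Data.* $x_1$.

*Step 0.* Set $k=1$ and $u=x_1$.

*Step 1.* Set $\epsilon=2^{-k}$ and choose a symmetric matrix $B_k$. If $QP(x_k,B_k)$ has a unique solution $\Delta x_k$ and $R(x_k+\Delta x_k)\le5\epsilon$, set $x_{k+1}=x_k+\Delta x_k$ and go to Step 6. Otherwise set $M=4$ and $r=1$.

*Step 2.* While $u$ is not admissible, replace it by $u-\alpha d(u)$, where $\alpha$ is the largest of $1,1/2,1/4,\dots$ with $\|h(u-\alpha d(u))\|\le(1-\alpha/2)\|h(u)\|$. Then let $z$ be any admissible point already evaluated with $f(z)\le f(u)$, for example $u$.

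*Step 3.* Run Procedure 3.1. If it fails, double $M$, replace $r$ by $\min\{r,4/M\}$, and go to Step 2. If it returns $s$, set $x^+=p(s)-h_z(p(s))$.

*Step 4.* If $R(x^+)\le5\epsilon$, set $x_{k+1}=x^+$ and go to Step 6. Otherwise, if $x^+$ is admissible and $f(x^+)\le f(z)-\tau/2$, set $z=x^+$ and go to Step 3.

*Step 5.* Halve $r$, replace $M$ by $\max\{M,4\epsilon/r\}$, and go to Step 2.

*Step 6.* Increase $k$ by one and go to Step 1.

The matrices $B_k$ are arbitrary. When counting evaluations, we suppose only that forming $B_k$ takes at most $2^k$ of them.

Steps 3 and 5 adjust the parameters automatically. They maintain

$$4\epsilon\le Mr\le4, \tag{5}$$

and each adjustment at least doubles $M/r$. Every center is admissible for the parameters of its cycle, and a cycle costs $O((Mr/\epsilon)^{1/2})$ evaluations.

The first lemma depends only on the tests made by the procedure.

**Lemma 3.1.** In Procedure 3.1:

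(a) all arguments of $\varphi$ have norm at most $25r$;

(b) a pair passed to Step 5 satisfies $\|s\|\le r$, $\|y\|\le3r$ and $\varphi(s)\le0$;

(c) if $s_K$ is returned at Step 4, then $\|\nabla\varphi(s_K)\|\le3\epsilon$.

**Proof.** We show by induction that each $s_j$ not followed by an immediate exit satisfies

$$\|s_j\|\le r,\qquad \psi(s_j)+(M/2)\|s_j-s_{j-1}\|^2\le0. \tag{6}$$

Assume this up to index $j$. Since $0\le\beta_j\le1$, we have $\|y_j-s_j\|\le2r$, $\|y_j\|\le3r$ and $\|s_{j+1}\|\le7r$. Let $g=\nabla\psi(y_j)$, and suppose that there is no exit at Steps 1 and 2.

If $\|g\|>4Mr$, then $\|e\|=4r$, so $\|s_{j+1}\|\ge r$. Moreover,

$$\psi(s_{j+1})\le\psi(y_j)-2r\|g\|\le\psi(s_j)\le0 .$$

Hence $\varphi(s_{j+1})\le-\tau$, and the procedure returns.

Otherwise $e=-g/M$. For every $s$ such that $(y_j,s)$ is not nonconvex, (3) gives

$$\psi(s_{j+1})\le\psi(s)+(M/2)\big(\|y_j-s\|^2-\|s_{j+1}-s\|^2\big). \tag{7}$$

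Taking $s=s_j$ proves the second part of (6) at index $j+1$. If Step 3 does not return, then $\mu\|s_{j+1}\|^2\le-\varphi(s_{j+1})<\tau$, which proves the first part. Assertions (a) and (b) follow.

For (c), write

$$F_j:=\psi(s_j)-\psi(s_{K+1}),\qquad P_j:=\|s_j-s_{K+1}\|^2,\qquad V_j:=\|s_j-s_{j-1}\|^2 .$$

Let $a_0:=1$, $b_j:=a_j/t_j$ and $a_{j+1}:=a_j+b_j$. For $0<j<K$, the definitions give

$$b_j\beta_j=b_{j-1},\qquad a_{j+1}\beta_j^2+b_j\beta_j=a_{j-1},$$
$$\|y_j-s_{K+1}\|^2=(1+\beta_j)P_j-\beta_jP_{j-1}+\beta_j(1+\beta_j)V_j .$$

Add $a_j$ times (7) with $s=s_j$ to $b_j$ times (7) with $s=s_{K+1}$. The result is $W_{j+1}\le W_j$ for $0\le j<K$, where $W_0:=2F_0/M$ and

$$W_j:=2a_jF_j/M+a_{j-1}V_j+b_{j-1}(P_j-P_{j-1}),\qquad j\ge1 .$$

Since $y_K=s_K$, inequality (7) gives $F_K\ge MP_K/2$. Also $P_{K-1}\le2P_K+2V_K$, $a_{K-1}=3a_K/4$ and $b_{K-1}=a_K/4$. Therefore $W_K\ge3a_KP_K/4$.

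Next, $t_{K-1-i}\ge3+i/2$ and $\sum_{i\ge1}(3+i/2)^{-2}\le2/3$. Thus

$$a_K=\prod_{j=0}^{K-1}\frac{t_{j-1}^2-1}{t_j^2}=\frac{t_{-1}^2}{9}\prod_{j=-1}^{K-2}\big(1-t_j^{-2}\big)\ge\frac{K^2}{108}.$$

As $F_0\le-\varphi(s_{K+1})<\tau$, we obtain

$$\|\nabla\psi(s_K)\|^2=M^2P_K\le288M\tau/K^2\le\epsilon^2 .$$

Finally, $\|\nabla\varphi(s_K)\|\le\epsilon+2\mu r=3\epsilon$. □

## 4. Global Convergence

For an arbitrary starting point, we use the following hypothesis.

**Assumption H1.** The points $x_k$, the points $u$ and the centers generated by Algorithm 3.1 lie in a compact set of regular points.

The next three propositions do not need it. In them, the constants in $O(\cdot)$ depend only on $G$, and $c\in(0,1)$ is a sufficiently small constant that depends only on $G$. Define

$$r_1:=c\epsilon/\kappa,\qquad r_3:=c\epsilon^{1/3}/\kappa,\qquad r_2:=\min\{r_3,\ c(\epsilon/\Lambda)^{1/2}\},$$

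with $r_2=r_3$ if $\Lambda=0$. Then $r_1\le r_2\le r_3\le c/\kappa$. We abbreviate $\theta:=\kappa r$, $\Pi:=\Pi_z$ and $w(s):=-h_z(z+s)$.

**Proposition 4.1.** Let the center $z$ be admissible and satisfy (S$i$).

(a) If $r\le c/\kappa$, then $\|D^2\varphi(s)\|\le2\kappa$ for $\|s\|\le25r$.

(b) If $r\le r_i$, then $\varphi\le-\tau$ at any point returned by Step 5 of Procedure 3.1.

**Proof.** Let $s,v\in E_z$, with $\|s\|\le25r$ and $\|v\|=1$. By (2), (4) and (S1),

$$\|w(0)\|\le\epsilon r,\qquad w(s)-w(0)=O(\theta r),\qquad Dw(s)v=O(\theta). \tag{8}$$

For small $c$, all points used below lie within distance $30r\le1/\kappa$ of $z$. At such points $x$,

$$\Pi\nabla L_z(x)=O(\theta),\qquad Dh_z(x)-\Pi=O(\theta). \tag{9}$$

With $p=p(s)$, the chain rule gives

$$D^2\varphi(s)[v,v]=D^2L_z(p)[v+Dw(s)v,\ v+Dw(s)v]+\nabla L_z(p)'D^2w(s)[v,v]. \tag{10}$$

The vector $D^2w(s)[v,v]$ is normal and has norm at most $\kappa$. By (8) and (9), the absolute value of (10) is at most $\kappa(1+O(\theta))$. This proves (a).

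For (b), we first show that (10) is nearly affine in $s$. Let $H:=D^2L_z(z)$ and $Q:=D^2h_z(z)$, and let $\omega$ be the maximum of $\|D^2L_z(x)-H\|+\|D^2h_z(x)-Q\|$ over $\|x-z\|\le30r$. Then

$$Dw(s)v=-Q[s,v]+O(\omega r),\qquad D^2w(s)[v,v]=-Q[v,v]+O(\omega),$$
$$\Pi\nabla L_z(p)=\Pi H(s+w(0))+O(\theta^2+\omega r).$$

Substitution in (10) yields

$$D^2\varphi(s)[v,v]=D^2L_z(p)[v,v]-2v'HQ[s,v]-(s+w(0))'HQ[v,v]+O(\kappa\theta^2+\theta\omega).$$

The second and third terms are affine in $s$, and the first equals $v'Hv+O(\omega)$. The deviation from an affine function is therefore $O(\kappa)$ under (S1), and $O(\Lambda r+\kappa\theta^2)$ under (S2). Under (S3), we have $\omega=O(\kappa\theta)$ and, by (8),

$$D^2L_z(p)=H+D^3L_z(z)[s+w(0)]+O(\kappa\theta^2),$$

so the deviation is $O(\kappa\theta^2)$. In each case, $r\le r_i$ makes the deviation at most $\mu/3$.

Now let $y,s,v$ be as in Step 5, where $\|v\|=r$, and put $g(t):=\varphi(s+tv)$ for $|t|\le24$. By Lemma 3.1(b), $g(0)\le0$. Since the pair is nonconvex, $g''(t_0)<-2\tau$ for some $t_0\in[0,4]$.

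By the preceding estimate, there is a polynomial $\pi$ of degree at most three with $\pi(0)=g(0)$, $\pi'(0)=g'(0)$ and $|g''-\pi''|\le\tau/3$. Hence $|g-\pi|\le96\tau$.

Suppose that $g>-\tau$ at $-12$, $12$ and $24$. Then $\pi>-97\tau$ at these points. The identities

$$\pi''(0)=\frac{\pi(-12)+\pi(12)-2\pi(0)}{144},\qquad \pi''(4)=\frac{2\pi(-12)+\pi(24)-3\pi(0)}{432}$$

show that the affine function $\pi''$ exceeds $-3\tau/2$ on $[0,4]$. This contradicts $g''(t_0)<-2\tau$. □

We now pass from the model back to Problem (P).

**Proposition 4.2.** Let $z$ be admissible and satisfy (S1), and let $r\le r_3$. For $s\in E_z$ with $\|s\|\le25r$, the point $x^+=p(s)-h_z(p(s))$ is admissible, and

$$f(x^+)\le f(z)+\varphi(s)+\tau/2,\qquad R(x^+)\le\|\nabla\varphi(s)\|+2\epsilon. \tag{11}$$

**Proof.** Put $p=p(s)$ and $\zeta:=\theta\epsilon+\theta^3\le2c\epsilon$. By (2) and (9), each of the two corrections $x\mapsto x-h_z(x)$ multiplies $\|h_z\|$ by $O(\theta)$. Thus

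$$h_z(z+s)=O((\epsilon+\theta)r),\qquad h_z(p)=O(\theta(\epsilon+\theta)r),\qquad h_z(x^+)=O(\zeta r). \tag{12}$$

On the normal space at $z$, the map $Dh_z(x^+)$ differs from the identity by at most $1/2$. Hence $x^+$ is regular. Since $d(x^+)$ is the shortest solution of $Dh_z(x^+)d=h_z(x^+)$, it is $O(\zeta r)$. So $x^+$ satisfies (4) if $c$ is small.

The vectors $x^+-p$ and $p(0)-z$ are normal. By (8), (9) and (12), both $L_z(x^+)-L_z(p)$ and $L_z(p(0))-L_z(z)$ are $O(\zeta r)$. Then (1) gives

$$f(x^+)-f(z)=\varphi(s)-\nabla f(z)'d(z)+O(\zeta r).$$

Together with (4), this proves the first inequality in (11).

Let $e$ be a unit vector in $E_{x^+}$, and put $v:=e-\Pi e$. From $Dh_z(x^+)e=0$ and (9), we get $\Pi e=O(\theta)$. Using the same equation again,

$$\Pi e=-Dh_z(x^+)v+O(\theta^2)=Dw(s)v+O(\theta(\epsilon+\theta)).$$

The last error is a normal vector at $z$. Also $\nabla L_z(x^+)-\nabla L_z(p)=O(\zeta)$, by (12). Using (9), we find

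$$\nabla f(x^+)'e=\nabla L_z(x^+)'e=\nabla L_z(p)'(v+Dw(s)v)+O(\zeta)=\nabla\varphi(s)'v+O(\zeta).$$

Maximizing over $e$ and adding $\|d(x^+)\|\le\epsilon/4$ proves the second inequality. □

**Proposition 4.3.** Fix an iteration $k$ and let $\epsilon=2^{-k}$. Suppose that the values of $f$ at its centers differ by at most $\Delta\ge1$, and that (S$i$) holds at each center with $\|d(z)\|\le1/\kappa$. Then Steps 3-5 of Algorithm 3.1 use $O(N_i(\epsilon))$ evaluations in this iteration.

**Proof.** If $r\le c/\kappa$, then (4) shows that the center satisfies (S$i$).

Suppose that $M\ge4\kappa/c$. By (5), $r\le c/\kappa$ and $2\mu\le M/2$. Proposition 4.1(a) gives $\|D^2\psi\|\le M$ on the ball of radius $25r$, so the procedure cannot fail.

Suppose that $r\le r_i$ and the procedure returns $s$. By Lemma 3.1 and Proposition 4.1(b), either $\varphi(s)\le-\tau$ or $\|\nabla\varphi(s)\|\le3\epsilon$. By Proposition 4.2, one of the tests at Step 4 of the algorithm succeeds, so Step 5 is not reached.

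Consequently, throughout the iteration,

$$M\le\max\{8\kappa/c,\ 8\epsilon/r_i\}=8\kappa/c,\qquad r\ge\min\{r_i/2,\ c/(2\kappa)\}=r_i/2. \tag{13}$$

While $(M,r)$ stays fixed, every cycle except the last lowers $f$ by at least $\tau/2$. There are at most $2\Delta/\tau+1\le3\Delta/\tau$ such cycles, and together they cost $O(\Delta\epsilon^{-3/2}(M/r)^{1/2})$ evaluations. Each adjustment at least doubles $M/r$, so the total is

$$O\big(\Delta\epsilon^{-3/2}(\kappa/r_i)^{1/2}\big)=O(N_i(\epsilon)).\qquad\square$$

The main result follows.

**Theorem 4.1.** Let $0<\epsilon\le1$.

(a) Under Assumption H1, every iteration of Algorithm 3.1 terminates, the sequence $\{(x_k,\lambda(x_k))\}$ is bounded, and all its accumulation points are K-T pairs. An iterate with $R(x_k)\le\epsilon$ is reached within $O(\epsilon^{-2})$ evaluations. This becomes $O(\epsilon^{-7/4})$ if $f$ and $h$ have locally Lipschitz second derivatives, and $O(\epsilon^{-5/3})$ if they have locally Lipschitz third derivatives. The constants depend on the problem and on the compact set.

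(b) On the class $\mathcal P_i$, $i=1,2,3$, and without Assumption H1, such an iterate is reached within $C\,N_i(\epsilon)$ evaluations, where $C$ is an absolute constant.

**Proof.** In case (b), $x_1$ is always admissible. Hence $u=x_1$ throughout, and every center satisfies $f(z)\le f(x_1)$. Proposition 4.3 therefore applies to each iteration with $G=1$. By construction,

$$R(x_{k+1})\le5\cdot2^{-k}. \tag{14}$$

Sum the costs up to the first $k$ with $5\cdot2^{-k}\le\epsilon$. The sum is geometric, which proves (b).

In case (a), compactness provides constants $G,\kappa,\Lambda,\Delta$ for which the hypotheses of Proposition 4.3 hold, with $i$ determined by the smoothness. It remains to count the evaluations at Step 2.

On the compact set, $\|d(u)\|\le C_1\|h(u)\|$. Hence, for $0<\alpha\le1$,

$$\|h(u-\alpha d(u))\|\le(1-\alpha)\|h(u)\|+C_2\alpha^2\|h(u)\|^2 .$$

So the accepted stepsizes are bounded away from zero, and $\|h(u)\|$ decreases geometrically. By (13), $\tau$ is at least a constant times $4^{-k}$ in iteration $k$. Step 2 thus uses $O(k)$ evaluations in the first $k$ iterations, and the counts follow as in (b).

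Finally, $\lambda(\cdot)$ and $R$ are continuous on the compact set. With (14), this proves the assertions about boundedness and accumulation points. □

## 5. Superlinear Convergence

We now check that the safeguard eventually lets the full RQP step pass. Part (a) below is the counterpart of Theorem 5.1 of Ref. 2. Part (b) shows, by a standard argument, that convergence of the whole sequence need not be assumed for one choice of matrices.

For that choice, let $B_k=I$ if $2^k<n$. Otherwise, let $B_k$ be the symmetric part of the forward-difference Jacobian of $\nabla L_{x_k}$ at $x_k$, with stepsize $2^{-k}$. This respects the budget of Section 3.

**Theorem 5.1.** Let Assumption H1 hold, and let $\hat x$ be an accumulation point of $\{x_k\}$. Assume one of the following.

(a) $x_k\to\hat x$, the matrices $B_k$ are bounded and uniformly positive definite on $E_{x_k}$, and $\|x_k+\Delta x_k-\hat x\|=o(\|x_k-\hat x\|)$.

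(b) The matrices $B_k$ are the finite-difference matrices above, and $D^2L_{\hat x}(\hat x)$ is positive definite on $E_{\hat x}$.

Then $x_{k+1}=x_k+\Delta x_k$ for all large $k$, and $x_k\to\hat x$ Q-superlinearly.

**Proof.** Consider large $k$ with $x_k$ near $\hat x$. In case (b), $B_k$ is then near $D^2L_{\hat x}(\hat x)$. So in both cases these matrices are bounded and uniformly positive definite on $E_{x_k}$.

Write $\Delta x_k=v-d(x_k)$ with $v\in E_{x_k}$. Optimality gives

$$v'B_kv=v'B_kd(x_k)-v'\nabla L_{x_k}(x_k),$$

so $\|\Delta x_k\|\le CR(x_k)$ for some constant $C$. Since $R(\hat x)=0$, we may also assume that $R(x)\le C\|x-\hat x\|$ near $\hat x$. Suppose that

$$\|x_k+\Delta x_k-\hat x\|\le\delta\|x_k-\hat x\|,\qquad \delta\le\min\{1/2,\ 1/(4C^2)\}. \tag{15}$$

Then $\|x_k-\hat x\|\le2\|\Delta x_k\|$, and (14) gives

$$R(x_k+\Delta x_k)\le2C^2\delta R(x_k)\le5\cdot2^{-k}.$$

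Thus Step 1 accepts the full step. This proves the theorem in case (a).

In case (b), put $e=x_k-\hat x$ and $e^+=e+\Delta x_k$. For $v\in E_{x_k}$, Taylor's theorem gives

$$\nabla h(x_k)'e^+=\nabla h(x_k)'e-h(x_k)=o(\|e\|),$$
$$v'B_ke^+=v'\big(B_ke-\nabla L_{\hat x}(x_k)\big)=o(\|e\|)\|v\|,$$

as $e\to0$ and $k\to\infty$. Hence $e^+=o(\|e\|)$, and (15) holds whenever $k$ is large and $x_k$ lies in a small ball around $\hat x$. Such an iterate exists because $\hat x$ is an accumulation point. By induction, all later steps are full and stay in the ball, and the convergence is Q-superlinear. □

## 6. Lower Bounds

A *deterministic method* starts at $x_1=0$ and chooses each evaluation point from the dimensions and the results of earlier evaluations. We construct a quadratic problem on which every such method is slow.

**Lemma 6.1.** Let $u_0=1$ and $u_T=u_{T+1}=0$. Then some $i\in\{1,\dots,T\}$ satisfies

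$$|2u_i-u_{i-1}-u_{i+1}+24u_i^2(u_i-1)|>(1+u_i^2)/4 .$$

**Proof.** Suppose not. At an index where $u_i$ attains a negative minimum, $24u_i^2\le(1+u_i^2)/4$. Hence all $u_i\ge-1/9$.

At the first index with $u_i<3/4$, the expression inside the absolute value is at most

$$2u_i-6u_i^2-3/4+1/9\le-17/36 .$$

But there $(1+u_i^2)/4\le25/64<17/36$, a contradiction. □

Let $K\ge2$ be an integer, $\Gamma\ge1$, $T:=\lfloor\Gamma K^4/16\rfloor$ and $J:=TK$. The variables are $\xi\in\mathbb R^J$, $\eta\in\mathbb R^T$ and $t\in\mathbb R$. Write $a_i:=\xi_{iK}$ for $1\le i\le T$, and put $a_0:=1/K$ and $a_{T+1}:=a_T$. Set $\bar\xi_{iK}:=a_i/\sqrt K$ for $0\le i\le T$, and $\bar\xi_j:=\xi_j$ for all other $j$. Define

$$q(\xi,\eta):=\frac12\sum_{j=1}^{J}(\bar\xi_j-\bar\xi_{j-1})^2+\sum_{i=1}^T\Big(6\eta_i^2-\frac8K\eta_ia_i\Big),$$

$$f:=\frac{(t+2\Gamma)^2}{8\Gamma},\qquad h_0:=q(\xi,\eta)-q(0,0)-t,\qquad h_i:=\eta_i-a_i^2\quad(1\le i\le T). \tag{16}$$

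These functions are quadratic, every point is regular, and the origin is feasible. Also $f(0)-\inf f=\Gamma/2$.

**Proposition 6.1.** There are absolute constants $\kappa_0,\Gamma_0\ge1$ and $\gamma\in(0,1/8]$ such that Problem (16) has the following properties whenever $\Gamma\ge\Gamma_0$.

(a) (S1) holds with $G=1$ and $\kappa=\kappa_0$ at every $z$ with $f(z)\le f(0)$ and $\|d(z)\|\le1$.

(b) No point $z$ with $\xi_J=0$ satisfies both $\|\nabla L_z(z)\|\le\gamma K^{-3}$ and $\|d(z)\|\le\gamma K^{-2}$.

**Proof.** In this proof, $C$ denotes absolute constants. We have $\|D^2q\|\le C$. From $h=\nabla h'd$,

$$|h_i(z)|\le(1+2|a_i|)\,\|d(z)\|,\qquad 1\le i\le T. \tag{17}$$

Let $v^i$ be the direction that changes $\eta_i$ by $2a_i$ and each $\bar\xi_j$ by

$$K^{-1/2}\max\{0,\ 1-|j-iK|/K\},$$

leaving the other variables fixed. It changes $a_i$ by one, is orthogonal to $\nabla f,\nabla h_1,\dots,\nabla h_T$, and has norm at most $2+2|a_i|$. The derivative of the first sum in $q$ along $v^i$ telescopes, and we obtain

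$$g_i:=\nabla h_0'v^i=\frac{2a_i-a_{i-1}-a_{i+1}}{K^2}+24a_i^2\Big(a_i-\frac1K\Big)+h_i\Big(24a_i-\frac8K\Big). \tag{18}$$

(a) Let $\nu\in\mathbb R^{T+1}$ satisfy $\|\nabla h(z)\nu\|\le1$, and put $A:=\max_{1\le i\le T}|a_i|$. The $t$-component gives $|\nu_0|\le1$. The $\eta_i$-component and (17) give

$$|\nu_i|\le1+C|\nu_0|(1+A^2).$$

If $A$ exceeds a suitable absolute constant, then (17) and (18) give $|g_i|\ge A^3$ at an index where $|a_i|=A$. Since $|\nu_0g_i|\le\|v^i\|\le2+2A$, it follows that $|\nu_0|A^2\le4$. So $\max_i|\nu_i|\le C$ in all cases.

The Hessians of $h_1,\dots,h_T$ act on distinct coordinates. Therefore $\|D^2(\nu'h)\|\le C$. Taking $\nu=A_z'e$ with $\|e\|\le1$ bounds $D^2h_z$. Since $f(z)\le f(0)$, we have $\|\nabla f\|\le1$ on the unit ball around $z$. The bound on $D^2L_z$ now follows from (1).

(b) Suppose that such a point exists. We first show that $t\ge-\Gamma$. At the point $z-d(z)$, the constraint vector equals $\frac12D^2h[d(z),d(z)]$. There, $|h_0|\le C$ and $\sum_{i\ge1}h_i^2\le1$, so

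$$q\ge\sum_i\big(4\eta_i^2-8a_i^2/K^2\big)\ge\sum_i\big(2a_i^4-8a_i^2/K^2\big)-4\ge-8T/K^4-4 .$$

Returning to $z$, we get $t\ge-\Gamma/2-C\ge-\Gamma$ if $\Gamma_0$ is large.

Thus $\partial f/\partial t\ge1/4$ at $z$, and the $t$-component of $\nabla L_z(z)$ shows that $\lambda_0(z)\ge1/8$. Multiplying $\nabla L_z(z)$ by $v^i$ gives

$$K^3|g_i|\le16\gamma(1+|a_i|).$$

Put $u_i:=Ka_i$. By (17) and (18),

$$|2u_i-u_{i-1}-u_{i+1}+24u_i^2(u_i-1)|\le C\gamma(1+u_i^2),\qquad 1\le i\le T.$$

For small $\gamma$, this contradicts Lemma 6.1. □

We shall also use the following result (Ref. 11, main theorem with $p=2$). There is an absolute $c'>0$ such that, if

$$\epsilon\le c'\min\{(\Delta L_1)^{1/2},\ \Delta^{2/3}L_2^{1/3},\ L_1^2/L_2\},$$

then every deterministic method needs at least $c'\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$ evaluations to reach $\|\nabla F\|\le\epsilon$ on some smooth $F$. This function has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and satisfies $F(0)-\inf F\le\Delta$.

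**Theorem 6.1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\Delta,\kappa\ge1$, $\Delta\kappa\ge C_0$, $0\le\Lambda\le\kappa^2$ and $0<\epsilon\le c_0\kappa^{-3}$. For every deterministic method:

(a) there is a problem in $\mathcal P_2\cap\mathcal P_3$, with quadratic $f$ and $h$, on which it needs at least $c_0N_3(\epsilon)$ evaluations to reach $R\le\epsilon$;

(b) there is a problem in $\mathcal P_2$ on which it needs at least $c_0N_2(\epsilon)$ evaluations.

**Proof.** (a) Put $\rho:=\kappa/\kappa_0$, $\Gamma:=2\rho\Delta$ and $K:=\lfloor(\gamma/\epsilon)^{1/3}\rfloor$. For suitable $c_0$ and $C_0$, we have $\Gamma\ge\Gamma_0$, $K\ge2$, and

$$\epsilon\le\gamma K^{-3},\qquad \rho\epsilon\le\gamma K^{-2}. \tag{19}$$

An evaluation reveals the whole Jacobian, so the constraints must be hidden as well as the variables. Let $U\in\mathbb R^{2J\times J}$ and $V\in\mathbb R^{2J\times T}$ have orthonormal columns $U_j$ and $V_i$. In the variables $(x,y,t)\in\mathbb R^{4J+1}$, keep the objective $f$ and impose

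$$q(U'x,V'y)-q(0,0)-t=0,\qquad y-\sum_{i=1}^T(U_{iK}'x)^2\,V_i=0. \tag{20}$$

After orthogonal changes of variables and constraints, this is (16) together with unused variables, some free and some constrained to vanish. So Proposition 6.1 remains valid, with $\xi=U'x$ and $\eta=V'y$.

Now replace $f(\cdot)$ and $h(\cdot)$ by $f(\rho\,\cdot)/\rho$ and $h(\rho\,\cdot)$. This preserves $\nabla f$ and $\nabla L_z(z)$, divides $d$ by $\rho$, and turns $\kappa_0$ into $\kappa$. The gap becomes $\Delta$. The scaled problem is quadratic and belongs to $\mathcal P_2\cap\mathcal P_3$. By (19) and Proposition 6.1(b), $R>\epsilon$ wherever $U_J'x=0$.

It remains to choose $U$ and $V$. After the method names its $k$th point, $k\le J$, choose $U_k$ orthogonal to the earlier columns and to the $x$-parts of the first $k$ points. If $k=iK$, choose $V_i$ in the same way using the $y$-parts. Dimension $2J$ suffices for these choices.

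At the $k$th point, $\xi_j=0$ for $j\ge k$, and $\eta_i=0$ for $iK\ge k$. Hence $\partial q/\partial\xi_j=0$ for $j>k$, and $a_i=\partial q/\partial\eta_i=0$ for $iK\ge k$. The values and first derivatives of (20) at that point therefore involve only columns already chosen, so the construction is consistent.

All of the first $J$ points have $U_J'x=0$. Finally, $J=TK$ is at least an absolute constant times $\Gamma K^5$, and hence times $\Delta\kappa\epsilon^{-5/3}$.

(b) If $\Lambda\le\kappa^2\epsilon^{1/3}$, then $N_2\le2N_3$ and (a) applies after reducing $c_0$. Otherwise the quoted result of Ref. 11 applies with $L_1=\kappa$, $L_2=\Lambda$ and tolerance $8\epsilon$, because all three terms in its minimum are at least $\epsilon^{1/9}$.

For a function $F$ in that class, take $f$ as in (16) with $\Gamma=2\Delta$, and the single constraint

$$h(x,t)=F(x)-F(0)-t.$$

Since $\|\nabla h\|\ge1$, this problem belongs to $\mathcal P_2$. If $R(z)\le\epsilon$, then $|h(z-d(z))|\le\kappa\epsilon^2/2$, so

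$$t\ge-\Delta-\kappa\epsilon^2/2-\epsilon\ge-\Gamma .$$

As before, $\lambda(z)\ge1/8$, and thus $\|\nabla F(x)\|\le8\epsilon$. Each evaluation of this problem is simulated by one evaluation of $F$ and $\nabla F$. The quoted bound therefore applies, and in the present case it is at least a constant multiple of $N_2(\epsilon)$. □

## 7. Conclusions

Global and superlinear convergence of a first-derivative RQP method can be combined with optimal worst-case cost. On $\mathcal P_2$ and $\mathcal P_3$, in the parameter range of Theorem 6.1, one algorithm attains the best possible deterministic evaluation count, up to an absolute constant, without knowing the class or its parameters. Further smoothness cannot lower the exponent $5/3$, since quadratic problems already require it.

The lower bounds use numbers of variables and constraints that grow as $\epsilon$ decreases. They do not exclude better counts in fixed dimension, and they do not cover randomized methods. The analysis assumes exact arithmetic, and the algorithm has not been tested numerically.
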